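\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\eps}{\epsilon}
\begin{document}
\title{Exact optimal weights and the exact consistency index for the $\alpha$-cut fuzzy best-worst method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $\alpha$-cut Fuzzy Best-Worst Method ($\alpha$-FBWM) of Ratandhara and Kumar defines fuzzy criteria weights through a minimax problem with infinitely many unknowns and constraints. Its authors approximate the optimum by triangular weights fitted on a finite set $F$ of levels, and bound the Degree of Approximation (DoA) by the mesh $\|F\|$. We show that finitely many levels give DoA equal to zero. The levels are critical points of explicit rational functions, and a formula turns a solution at these levels into exactly optimal fuzzy weights. For the usual linguistic scale, one finite set serves all comparison systems, with any number of criteria. For an arbitrary prescribed $F$ we locate the optimal value within $\frac34\|F\|^2$, and the exponent is sharp. Triangular weights need not approach the optimum at all, so the earlier bound holds only relative to the best triangular weights. In that setting we improve it to $\min\{\|F\|,3\|F\|^2\}$. We also characterize consistent comparison systems and determine the Consistency Index (CI) exactly. The values previously suggested for CI are correct for $\tilde4,\dots,\tilde9$ and too small for $\tilde2$ and $\tilde3$. Finally, we solve two known examples and a supply chain problem exactly.
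\end{abstract}
\noindent\textbf{\textit{Keywords:}} Fuzzy best-worst method, $\alpha$-cut intervals, Degree of approximation, Difference constraints, Consistency index

\section{Introduction}
Most methods of multi-criteria decision-making need weights for the criteria. Rezaei's Best-Worst Method (BWM) \cite{rezaei} obtains them by comparing every criterion with the most and the least important one, and minimizing the largest deviation between weight ratios and judgments. Wu et al.\ \cite{wu} solved this crisp problem analytically. To allow imprecise judgments, Guo and Zhao \cite{guo} replaced them by triangular fuzzy numbers, of which their model uses three values each.

Ratandhara and Kumar \cite{rk} introduced the $\alpha$-FBWM, in which the deviation is measured on every $\alpha$-cut. They left the exact solution of the resulting problem open, and fitted triangular weights on a finite set $F$ of levels instead. Their Theorem 1 asserts that the error of these weights exceeds the optimal value by at most the mesh $\|F\|$. They also gave necessary conditions for consistency and lower bounds for the Consistency Index (CI), and asked for a characterization and for exact values. Recently Sharma and Kumar \cite{sk} restated the model with triangular weights throughout. They proposed a linear variant, with a different objective, which is again solved approximately on a grid.

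In this paper the original problem is solved without discretization error. Our main result, Theorem \ref{main}, reduces it exactly to finitely many levels and gives a formula for optimal weights at all other levels. If the grid is fixed in advance, Theorems \ref{quadratic} and \ref{triangular} replace the first-order bound by second-order bounds, for general and for triangular weights respectively. The two classes must be kept apart, because their optimal values can differ (Proposition \ref{gap}). Theorems \ref{consistent} and \ref{ci} answer the two questions about consistency.

Several ingredients are known. Ratio constraints are difference constraints in logarithmic scale, and their treatment by paths and cycles is classical \cite{clrs}. In tropical form it has been applied to crisp pairwise comparisons \cite{krivulin}. The ``consistency values'' of \cite{rk} are lower bounds that come from particular cycles, and the comparison system that we prove extremal for CI already appears there. Second-order discretization rates are familiar in semi-infinite programming with finitely many unknowns, under regularity assumptions \cite{still}. The main new step is Proposition \ref{extension}, which keeps the $\alpha$-cuts nested between grid levels without increasing the error.

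Section 2 fixes notation, and Section 3 shows the limitation of triangular weights. Section 4 contains the results and two examples. Section 5 treats the supply chain data of \cite{rk}, and Section 6 concludes.

\section{Preliminaries}
We write $c_+=\max\{c,0\}$. The words increasing and decreasing are used in the weak sense.

\begin{definition}[\cite{gv}]
A positive fuzzy number $\tilde x$ is given by its cuts $[x^l(\alpha),x^u(\alpha)]$, $\alpha\in[0,1]$. Here $x^l$ is positive and increasing, $x^u$ is decreasing, $x^l(1)\le x^u(1)$, and both functions are left-continuous on $(0,1]$ and right-continuous at $0$. It is \emph{trapezoidal} if both functions are affine, and \emph{triangular} if moreover $x^l(1)=x^u(1)$.
\end{definition}

The scale used in \cite{rk} consists of the crisp numbers $\tilde1$ and $\tilde9$, and of the triangular numbers $\tilde m$ with cuts $[m-1+\alpha,\,m+1-\alpha]$, $m=2,\dots,8$.

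\begin{definition}[\cite{rk}]
Let $b$ and $w$ be the best and the worst of $n$ criteria, and let $I$ be the set of the others. Put $\mathcal P=\{(b,w)\}\cup\{(b,i),(i,w):i\in I\}$. A Fuzzy Pairwise Comparison System (FPCS) is a family of positive fuzzy numbers $\tilde a_{ij}$, $(i,j)\in\mathcal P$. We assume that their endpoint functions are continuous. We call the FPCS \emph{standard} if $\tilde a_{bw}=\tilde M$ with $2\le M\le9$, and each $i\in I$ has $(\tilde a_{bi},\tilde a_{iw})=(\tilde p,\tilde q)$ for some $p,q\in\{1,\dots,M\}$. The pair $(p,q)$ is the \emph{type} of $i$.
\end{definition}

\begin{definition}[\cite{rk}]
The error of a set $X=\{\tilde x_1,\dots,\tilde x_n\}$ of positive fuzzy weights is
\[
\eta(X)=\sup_{\alpha\in[0,1]}\ \max_{(i,j)\in\mathcal P}\ \max\left\{\left|\frac{x_i^l(\alpha)}{x_j^u(\alpha)}-a_{ij}^l(\alpha)\right|,\ \left|\frac{x_i^u(\alpha)}{x_j^l(\alpha)}-a_{ij}^u(\alpha)\right|\right\}.
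\]
Put $\eps^*=\inf_X\eta(X)$. The set $X$ is \emph{optimal} if $\eta(X)=\eps^*$, and the FPCS is \emph{consistent} if $\eta(X)=0$ for some $X$. The number $\mathrm{CI}(\tilde M)$ is the supremum of $\eps^*$ over all standard systems with $\tilde a_{bw}=\tilde M$. The Consistency Ratio (CR) of $X$ is $\eta(X)/\mathrm{CI}(\tilde M)$.
\end{definition}

By the DoA of $X$ we mean $\eta(X)-\eps^*$; in \cite{rk} the term denotes an upper bound for this difference. Multiplying all weights by one constant does not change $\eta$. Hence the normalization $\sum_i\int_0^1\alpha(x_i^l+x_i^u)\,d\alpha=1$, which for triangular weights is the one in \cite{rk}, can be imposed at the end, and we omit it. A \emph{grid} is a set $F=\{0=\alpha_1<\dots<\alpha_m=1\}$. Its \emph{cells} are the intervals $[\alpha_k,\alpha_{k+1}]$, and $\|F\|$ is the largest length of a cell.

We use three known results.

\medskip\noindent\textbf{Cycle criterion} \cite{clrs}. Consider finitely many inequalities $y_z\ge\gamma_{zz'}y_{z'}$ with $\gamma_{zz'}\ge0$, regarded as arcs $z\to z'$. They have a positive solution if and only if the product of the coefficients along every simple cycle is at most $1$. The Bellman--Ford algorithm decides this and finds a solution. (Discard the zero coefficients and take logarithms.)

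\medskip\noindent\textbf{Quantifier elimination} \cite{tarski}. A subset of $\mathbb R$ defined by a first-order formula in polynomial inequalities with rational coefficients is a finite union of points and intervals. Its boundary points are algebraic and can be computed from the formula.

\medskip\noindent\textbf{Cartwright--Field inequality} \cite{cf}. For $c_0,c_1>0$ and $\xi\in[0,1]$,
\begin{equation}\label{CF}
0\le(1-\xi)c_0+\xi c_1-c_0^{1-\xi}c_1^{\xi}\le\frac{\xi(1-\xi)(c_1-c_0)^2}{2\min\{c_0,c_1\}}.
\end{equation}

\section{A limitation of triangular weights}
Theorem 1 of \cite{rk} states that triangular weights which are optimal on $F$ have DoA at most $\|F\|$. Its proof treats an unrestricted optimal weight set as a competitor in the triangular problem. This step is not valid, and the statement can fail.

\begin{proposition}\label{gap}
Let $I=\{i\}$, $\tilde a_{bi}=\tilde1$ and $\tilde a_{iw}=\tilde a_{bw}=\tilde2$. Then $\eps^*=0$, but $\eta(X)>1/16$ for every triangular weight set $X$.
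\end{proposition}
\begin{proof}
The weights $\tilde x_b=\tilde x_i=\tilde1$ and $\tilde x_w$ with cuts $[1/(3-\alpha),1/(1+\alpha)]$ have error $0$.

Suppose that $X$ is triangular and $\eta(X)\le1/16$. Scale $X$ so that $x_b^l(1)=1$, and put $\beta=x_b^l(0)$. Then
$\beta\ge\frac{15}{16}x_i^u(0)\ge\frac{15}{16}x_i^u(1)\ge\frac{15}{17}$.
Comparing $x_b^l/x_w^u$ with $1+\alpha$ at $\alpha=0,1,\frac12$ gives
\[
\tfrac{16}{17}\beta+\tfrac{16}{33}\le x_w^u(0)+x_w^u(1)=2x_w^u(\tfrac12)\le\tfrac{16}{23}(1+\beta).
\]
Thus $\beta\le\frac{85}{99}<\frac{15}{17}$, a contradiction.
\end{proof}

The argument of \cite{rk} does give the bound $\|F\|$ when $\eps^*$ is replaced by the infimum $\eps^t$ of $\eta$ over triangular weight sets. This is the optimum considered in the account of the model in \cite{sk}. We improve that bound in Theorem \ref{triangular}. To reach $\eps^*$, however, other shapes must be allowed.

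\section{Exact solution of the $\alpha$-FBWM}
\subsection{Calculation of optimal weights}
Form a graph on the $2n$ vertices $(i,l)$ and $(i,u)$, and write $x_z$ for the endpoint function belonging to the vertex $z$. Each $(i,j)\in\mathcal P$ gives a \emph{lower edge} $((i,l),(j,u))$ with label $a_{ij}^l$ and an \emph{upper edge} $((i,u),(j,l))$ with label $a_{ij}^u$. The \emph{ratio} of an edge $e=(z,z')$ is $x_z/x_{z'}$, and its label is denoted by $a_e$.

Fix $\eps\ge0$. Replace each edge $e=(z,z')$ by two opposite arcs with \emph{gains}
\[
\gamma_{zz'}(\alpha)=(a_e(\alpha)-\eps)_+,\qquad\gamma_{z'z}(\alpha)=\frac1{a_e(\alpha)+\eps}.
\]
Then $\eta(X)\le\eps$ if and only if $x_z\ge\gamma_{zz'}x_{z'}$ on $[0,1]$ for every arc $z\to z'$. The gain $\gamma_P$ of a walk $P$ is the product of the gains of its arcs. A path with no arcs has gain $1$.

For a grid $F$, let $S(F,\eps)$ be the following finite system in positive unknowns $y_z(\alpha)$, $\alpha\in F$:
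\[
\begin{gathered}
y_z(\alpha)\ge\gamma_{zz'}(\alpha)\,y_{z'}(\alpha)\quad\text{for all arcs }z\to z'\text{ and all }\alpha\in F,\\
y_i^l(\alpha_1)\le\dots\le y_i^l(\alpha_m)\le y_i^u(\alpha_m)\le\dots\le y_i^u(\alpha_1)\quad\text{for }i=1,\dots,n.
\end{gathered}
\]
It is solvable for large $\eps$, and the gains are continuous and decreasing in $\eps$. By the cycle criterion there is therefore a number $\eps_F$ such that $S(F,\eps)$ is solvable exactly when $\eps\ge\eps_F$. Restricting weight sets to $F$ shows that
\begin{equation}\label{relax}
\eps_F\le\eps^*.
\end{equation}

\begin{proposition}\label{extension}
Suppose that the gain of every simple path and of every simple cycle is monotone on each cell of $F$. Let $y$ solve $S(F,\eps)$. For $\alpha\in(\alpha_k,\alpha_{k+1}]$, and also for $\alpha=0$ when $k=1$, put
\begin{equation}\label{formula}
x_z(\alpha)=\max_{z'}\ \max_{P:\,z\to z'}\ \gamma_P(\alpha)\,\min\{y_{z'}(\alpha_k),y_{z'}(\alpha_{k+1})\},
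\end{equation}
where $P$ runs over the simple paths from $z$ to $z'$, including the path with no arcs. These functions form a fuzzy weight set $X$ with $\eta(X)\le\eps$.
\end{proposition}
\begin{proof}
Fix a cell $J=[\alpha_k,\alpha_{k+1}]$ and consider the right side of \eqref{formula} on all of $J$. Let $m_z$ and $m_z'$ be the smaller and the larger of $y_z(\alpha_k)$ and $y_z(\alpha_{k+1})$.

We first check the ratio constraints. A simple cycle has gain at most $1$ at both ends of $J$, because $y$ is a solution. By monotonicity, its gain is at most $1$ throughout $J$. Deleting cycles from a walk therefore does not decrease its gain, so the maximum in \eqref{formula} is unchanged if $P$ runs over all walks. Placing an arc $z\to z'$ in front of a maximizing path for $x_{z'}(\alpha)$ gives $x_z(\alpha)\ge\gamma_{zz'}(\alpha)x_{z'}(\alpha)$.

We next check that the cuts are nested. For a simple path $P$ from $z$ to $z'$, the function $T_P=\gamma_Pm_{z'}$ is monotone on $J$. At either end $\beta$ of $J$,
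\begin{equation}\label{ends}
T_P(\beta)\le\gamma_P(\beta)y_{z'}(\beta)\le y_z(\beta).
\end{equation}
Hence $T_P\le m_z'$ on $J$. The path with no arcs contributes the constant $m_z$, so
\begin{equation}\label{between}
m_z\le x_z\le m_z'\quad\text{on }J.
\end{equation}
Let $z=(i,l)$, so that $m_z=y_z(\alpha_k)$. If $T_P$ is decreasing, then \eqref{ends} gives $T_P\le T_P(\alpha_k)\le m_z$ on $J$. Thus $x_z$ is the maximum of the constant $m_z$ and of the increasing functions $T_P$, and so it is increasing on $J$. Let $z=(i,u)$, so that $m_z=y_z(\alpha_{k+1})$. Now every increasing $T_P$ satisfies $T_P\le T_P(\alpha_{k+1})\le m_z$, and so $x_z$ is decreasing on $J$.

By \eqref{between} and the ordering of the numbers $y_z(\alpha_k)$, these monotonicity properties extend across cells, and $x_i^l(1)\le y_i^l(1)\le y_i^u(1)\le x_i^u(1)$. Finally, the right side of \eqref{formula} is positive and continuous on each closed cell. Our convention at the grid points then gives the required one-sided continuity.
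\end{proof}

We now construct a grid to which the proposition applies. Let the comparison values be trapezoidal (for instance, triangular), so that all labels are affine. For a simple path or cycle $P$, let $\hat\gamma_P$ be the rational function obtained from $\gamma_P$ by replacing each factor $(a_e-\eps)_+$ by $a_e-\eps$.

\begin{definition}
The \emph{critical grid} $F(\eps)$ consists of $0$, $1$, and the zeros in $(0,1)$ of all those functions $a_e-\eps$ and $d\hat\gamma_P/d\alpha$ that do not vanish identically.
\end{definition}

\begin{theorem}\label{main}
Consider an FPCS with trapezoidal comparison values. Then $|F(\eps)|=O(n^5)$, with an absolute implied constant, and the following hold.
\begin{enumerate}
\item[(i)] Let $\eps\ge0$ and let $F\supseteq F(\eps)$ be a grid. A weight set of error at most $\eps$ exists if and only if $S(F,\eps)$ is solvable. Formula \eqref{formula} turns every solution into such a weight set.
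\item[(ii)] For every grid $F\supseteq F(\eps^*)$ we have $\eps_F=\eps^*$, and \eqref{formula} turns every solution of $S(F,\eps_F)$ into a weight set with DoA equal to $0$. In particular, optimal weights exist.
\item[(iii)] If the data are rational, then $\eps^*$ is an algebraic number that can be computed exactly.
\item[(iv)] There is a single grid $F^*$ for which the conclusions of (ii) hold for all standard systems, with any number of criteria.
\end{enumerate}
\end{theorem}
\begin{proof}
Every edge meets one of the four vertices belonging to $b$ and $w$. A simple path or cycle therefore has at most eight arcs, and at most five vertices other than these four. So there are $O(n^5)$ such paths and cycles. Each $\hat\gamma_P$ has the form $U/V$ with $\deg U+\deg V\le8$ and $V>0$ on $[0,1]$. It contributes at most seven points to $F(\eps)$. This proves the bound on $|F(\eps)|$.

(i) In the interior of a cell of $F$, each $a_e-\eps$ has constant sign. So on that cell $\gamma_P$ is either zero or equal to $\hat\gamma_P$, whose derivative does not change sign there. Proposition \ref{extension} now gives one implication. The other follows by restriction to $F$.

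(ii) By \eqref{relax}, $S(F,\eps^*)$ is solvable, so (i) gives an optimal weight set. It remains to show that $\eps_F=\eps^*$. Suppose that $\eps_F<\eps^*$, and let $y$ solve $S(F,\eps_F)$. Every positive gain decreases strictly with $\eps$. Hence $y$ satisfies each of the finitely many arc inequalities of $S(F,\eps^*)$ strictly. It still satisfies them if all gains at $\eps^*$ are multiplied by a suitable constant $\zeta>1$.

This multiplication preserves the monotonicity of path and cycle gains. The proof of Proposition \ref{extension} uses only this monotonicity and the fact that the gains are continuous and nonnegative. It therefore gives a weight set $X$ such that, for every edge $e=(z,z')$,
\[
\zeta\,(a_e-\eps^*)_+\le\frac{x_z}{x_{z'}}\le\frac{a_e+\eps^*}{\zeta}\quad\text{on }[0,1].
\]
By \eqref{between}, all ratios are at least some constant $c>0$. It follows that $\eta(X)\le\eps^*-(1-1/\zeta)c<\eps^*$, which is impossible. Thus $\eps_F=\eps^*$, and the assertion about \eqref{formula} follows from (i).

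(iii) The count above gives an explicit $N$ with $|F(\eps)|\le N$ for all $\eps$. By (i) and \eqref{relax}, a number $\eps\ge0$ satisfies $\eps\ge\eps^*$ if and only if $S(F,\eps)$ is solvable for every grid with at most $N$ points. This is a first-order formula in $\eps$ with rational coefficients, so quantifier elimination applies.

(iv) Criteria of equal type can be given equal weights. Hence $\eps^*$ depends only on $M$ and on the set of types that occur, and it takes finitely many values on standard systems. The scale has $16$ endpoint functions. For each value of $\eps^*$, every $\hat\gamma_P$ is thus a product of at most eight functions from a fixed list of $32$. So the union $F^*$ of the sets $F(\eps^*)$ over all standard systems is finite.
\end{proof}

\begin{remark}
Part (i) decides whether $\eps^*\le\eps$ by one run of the Bellman--Ford algorithm on $S(F(\eps),\eps)$, without knowledge of $\eps^*$. Bisection therefore gives DoA at most $\delta$ after $O(\log(1/\delta))$ tests, whose size is bounded independently of $\delta$. By comparison, a grid of mesh $\delta$ has more than $1/\delta$ levels. The optimal weights \eqref{formula} are piecewise rational in $\alpha$.
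\end{remark}

\subsection{Consistency index}
We begin by characterizing consistency, for comparison values of any shape.

\begin{theorem}\label{consistent}
An FPCS with $I\neq\emptyset$ is consistent if and only if the following hold for all $i,j\in I$, equal or not:
\begin{enumerate}
\item[(i)] $a_{bi}^la_{iw}^ua_{bj}^ua_{jw}^l=a_{bw}^la_{bw}^u$ on $[0,1]$;
\item[(ii)] the functions $f_i=\dfrac{a_{bi}^la_{iw}^u}{a_{bw}^u}$, $g_i=\dfrac{a_{bi}^ua_{iw}^l}{a_{bw}^u}$ and $h_{ij}=\dfrac{a_{bj}^la_{iw}^l}{a_{bw}^l}$ are increasing;
\item[(iii)] $f_i(1)\le1$, $g_i(1)\le1$ and $h_{ii}(1)\le1$.
\end{enumerate}
\end{theorem}
\begin{proof}
If $\eta(X)=0$, then both sides of (i) equal $x_b^lx_b^u/(x_w^lx_w^u)$. Also $f_i=x_b^l/x_b^u$, $g_i=x_w^l/x_w^u$ and $h_{ij}=x_i^l/x_j^u$. This gives (ii) and (iii).

Conversely, by (i) the function $K=a_{bj}^ua_{jw}^l$ does not depend on $j$. Put
\[
y_w^u=1,\quad y_w^l=K/a_{bw}^u,\quad y_b^l=a_{bw}^l,\quad y_b^u=K,\quad y_i^l=a_{iw}^l,\quad y_i^u=a_{bw}^l/a_{bi}^l\quad(i\in I).
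\]
Every edge ratio of $y$ equals its label. For $y_i^u/y_w^l$ this is (i), and for the other edges it is immediate. For any two criteria $v,v'$, equal or not, the quotient $y_v^l/y_{v'}^u$ is a lower label, the reciprocal of an upper label, or a function from (ii). So it is increasing.

The functions $\log y_z$ are continuous and of bounded variation. Let $\nu$ be the least upper bound of the finitely many signed measures $d\log y_v^u$. It is obtained by taking the maximum of their densities with respect to the sum of their total variations, so it has no atoms. The previous paragraph shows that
\[
d\log y_v^u\le\nu\le d\log y_v^l\quad\text{for every }v.
\]
Put $x_z(\alpha)=y_z(\alpha)e^{-\nu([0,\alpha])}$. These functions are continuous, $x_v^l$ is increasing and $x_v^u$ is decreasing. By (iii), $x_v^l(1)\le x_v^u(1)$. The ratios have not changed, so $\eta(X)=0$.
\end{proof}

\begin{remark}
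The conditions of \cite[Theorem 3]{rk} amount to (i)--(iii) with $h_{ij}$ used only for $i=j$. They are thus sufficient for $n=3$. For $n=4$ and general shapes they are not. Let $\phi=(1+\alpha)/2$, and take the cuts $[2\phi,2]$ for $\tilde a_{bi}$ and $\tilde a_{jw}$, $[2,2/\phi]$ for $\tilde a_{iw}$ and $\tilde a_{bj}$, and $[4\phi,4/\phi]$ for $\tilde a_{bw}$. Then (i) holds, $f_i=f_j=g_i=g_j=\phi$ and $h_{ii}=h_{jj}=1$. But $h_{ij}=1/\phi$ is strictly decreasing.
\end{remark}

From now on all systems are standard. To construct weights, we encode a fuzzy number with $x^l(1)=x^u(1)$ by one increasing function on $[-1,1]$:
\[
x(-s)=x^l(1-s),\qquad x(s)=x^u(1-s)\qquad(0\le s\le1).
\]
The value $\tilde m$ becomes $m(t)=m+t$ for $2\le m\le8$, and $m(t)=m$ for $m=1,9$. The constraints become $|x_i(t)/x_j(-t)-a_{ij}(t)|\le\eps$. We write $a$, $B$ and $W$ for the functions of $\tilde a_{bw}$, $\tilde x_b$ and $\tilde x_w$. For each type $(p,q)$, both $p(t)$ and $q(t)$ lie between $1$ and $a(t)$.

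Let $G$ be a grid or the whole interval $[0,1]$. Put $T=\{\pm(1-\alpha):\alpha\in G\}$ and $\eps_{[0,1]}=\eps^*$.

\begin{lemma}\label{middle}
Let $B$ and $W$ be positive and continuous on $T$. For a type $(p,q)$ put
\[
\lambda(t)=\max\left\{\frac{B(t)}{p(t)+\eps},\,(q(-t)-\eps)_+W(t)\right\},\quad
\mu(t)=\min\left\{\frac{B(t)}{(p(t)-\eps)_+},\,(q(-t)+\eps)W(t)\right\},
\]
where division by zero gives $+\infty$. Suppose that $\lambda(r)\le\mu(s)$ for all $s\le r$ in $T$. Then $x(-t)=\max\{\lambda(r):r\in T,\ r\ge t\}$ defines a weight that satisfies all constraints of a criterion of this type on $T$.
\end{lemma}
\begin{proof}
The function $x$ is positive, continuous and increasing. The constraints say exactly that $\lambda(t)\le x(-t)\le\mu(t)$, and this follows from the hypothesis.
\end{proof}

Let $\mathcal E_M$ be the system with four criteria in which $\tilde a_{bw}=\tilde M$ and the two criteria in $I$ have types $(1,1)$ and $(M,M)$.

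\begin{proposition}\label{extremal}
Let $0\le\eps<M-1$ and $A(t)=\min\{(1+\eps)^2,\,a(t)+\eps\}$. The following are equivalent.
\begin{enumerate}
\item[(a)] $\eps_G\le\eps$ for every standard system with $\tilde a_{bw}=\tilde M$.
\item[(b)] $\eps_G\le\eps$ for $\mathcal E_M$.
\item[(c)] We have
\begin{align}
a(1)-\eps&\le(1+\eps)^2,\label{C1}\\
(a(t)-\eps)^2(a(-t)-\eps)^2&\le A(t)A(-t)\quad\text{for all }t\in T.\label{C2}
\end{align}
\end{enumerate}
\end{proposition}
\begin{proof}
Note that $a(t)>\eps$ for all $t$. Clearly (a) implies (b).

Assume (b), and take weights with deviation at most $\eps$ on $G$. Work at a level $\alpha=1-s\in G$. The criterion $i$ of type $(1,1)$ gives
\[
\frac{x_b^l}{x_w^u}\le\frac{x_b^u}{x_w^l}\le\frac{x_b^u}{x_i^l}\cdot\frac{x_i^u}{x_w^l}\le(1+\eps)^2.
\]
At $\alpha=0$ this implies \eqref{C1}. It also shows that $x_b^l/x_w^u\le A(-s)$ and $x_b^u/x_w^l\le A(s)$. The criterion $j$ of type $(M,M)$ shows that both
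\[
\frac{x_b^l}{x_w^l}=\frac{x_b^l}{x_j^u}\cdot\frac{x_j^u}{x_w^l}\qquad\text{and}\qquad\frac{x_b^u}{x_w^u}=\frac{x_b^u}{x_j^l}\cdot\frac{x_j^l}{x_w^u}
\]
are at least $(a(s)-\eps)(a(-s)-\eps)$. Multiplying these two bounds gives \eqref{C2}.

Assume (c), and put
\[
B(t)=\sqrt{A(t)},\qquad W(t)=1/\sqrt{A(-t)}.
\]
Both functions are increasing. By \eqref{C1}, $B(t)/W(-t)=A(t)$ lies within $\eps$ of $a(t)$. Fix a type $(p,q)$ and $s\le r$ in $T$. The hypothesis of Lemma \ref{middle} consists of the four inequalities
\begin{gather*}
\frac{B(r)}{W(s)}\le(p(r)+\eps)(q(-s)+\eps),\qquad(p(s)-\eps)_+(q(-r)-\eps)_+\le\frac{B(s)}{W(r)},\\
\frac{B(r)}{B(s)}\le\frac{p(r)+\eps}{(p(s)-\eps)_+},\qquad\frac{W(r)}{W(s)}\le\frac{q(-s)+\eps}{(q(-r)-\eps)_+}.
\end{gather*}
The first holds because $A\le(1+\eps)^2$. For the second, the function $\varphi=(a-\eps)^2/A$ is increasing, being the maximum of two increasing functions. So $\varphi(s)\varphi(-r)\le\varphi(r)\varphi(-r)\le1$ by \eqref{C2}. This says that $(a(s)-\eps)(a(-r)-\eps)\le B(s)/W(r)$, which suffices.

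Since $p(s)\le p(r)\le a(1)$ and $q(-r)\le q(-s)\le a(1)$, the last two inequalities follow from
\begin{equation}\label{spread}
\sqrt{\frac{A(1)}{A(-1)}}\le\frac{a(1)+\eps}{a(1)-\eps}.
\end{equation}
If $M\ge3$, then \eqref{C2} at $t=0$ gives $\eps\ge(M-1)/2\ge1$. Hence $a(-1)+\eps\ge a(1)-\eps$, and \eqref{spread} follows from $1\le A(1)/A(-1)\le(a(1)+\eps)/(a(-1)+\eps)$. If $M=2$, then $A(-1)=1+\eps$, and the left side of \eqref{spread} is at most $\sqrt{1+\eps}\le1+\eps/2\le(3+\eps)/(3-\eps)$. Lemma \ref{middle} now gives (a).
\end{proof}

For $M=3$ we need the polynomial
\[
\psi(s,\eps)=\big((3-\eps)^2-s^2\big)^2-(1+\eps)^2(3+\eps-s).
\]

\begin{theorem}\label{ci}
There is a unique $\theta\in(1,1.1]$ with $\max_{0\le s\le1}\psi(s,\theta)=0$, and
\[
\mathrm{CI}(\tilde2)=\frac{\sqrt{17}-3}2,\qquad\mathrm{CI}(\tilde3)=\theta,\qquad\mathrm{CI}(\tilde M)=\frac{2M+1-\sqrt{8M+1}}2\quad(4\le M\le9).
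\]
In each case the supremum is attained by $\mathcal E_M$.
\end{theorem}
\begin{proof}
Each stated value is less than $M-1$. By Proposition \ref{extremal}, it suffices to show that it is the least $\eps$ satisfying \eqref{C1} and \eqref{C2} with $T=[-1,1]$. Put $d=M-\eps>1$, $D=M+\eps$ and $E=(1+\eps)^2$. For $M\le8$, condition \eqref{C2} at $t=\pm s$ reads
\begin{equation}\label{C3}
(d^2-s^2)^2\le\min\{E,D+s\}\,\min\{E,D-s\}.
\end{equation}
We use two observations, valid for $0\le s\le1$.
\begin{enumerate}
\item[(O1)] If $d^2\le E$ and $d^2+\frac14\le D$, then \eqref{C3} holds, because $s-s^2\le\frac14$.
\item[(O2)] If $d^2\le D$, then $(d^2-s^2)^2\le(D-s^2)^2\le D^2-s^2$, because $2D\ge1+s^2$.
\end{enumerate}

\noindent\textbf{Case 1.} $M=2$. Condition \eqref{C1} means that $\eps\ge(\sqrt{17}-3)/2$. At this value $d^2<2.1$, $E>2.4$ and $D>2.5$, so (O1) applies.

\medskip\noindent\textbf{Case 2.} $M\ge4$. Condition \eqref{C2} at $t=0$ forces $d^2\le D$, so $\eps$ is at least the stated value. At that value $d^2=D$, $\eps=d(d-1)/2$ and $d=(\sqrt{8M+1}-1)/2>2.37$. Thus $d(d-1)^2>4$, and $E-(D+1)=\eps^2-d>0$. Consequently \eqref{C1} holds and $A=a+\eps$. Condition \eqref{C2} follows from (O2) if $M\le8$, and is an equality if $M=9$.

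\medskip\noindent\textbf{Case 3.} $M=3$. Condition \eqref{C2} at $t=0$ forces $\eps\ge1$. For $1\le\eps\le1.1$ we have $d^2\le4\le D\le E$. So \eqref{C1} holds, and by (O2) condition \eqref{C3} is equivalent to $\psi(s,\eps)\le0$. On $[0,1]\times[1,1.1]$,
\begin{equation}\label{derivatives}
\begin{gathered}
0<-\partial_\eps\psi=4d(d^2-s^2)+2(1+\eps)(D-s)+E\le32+17.22+4.41<54,\\
\partial_s^2\psi=12s^2-4d^2<-2.
\end{gathered}
\end{equation}
Moreover $\psi(\frac14,1)=\frac{129}{256}>0$, while $\psi(s,1.1)\le0$ for all $s$ by (O1). So $\max_s\psi(s,\eps)$ has a unique zero $\theta\in(1,1.1]$, and this is the least admissible $\eps$.
\end{proof}

Table \ref{table} compares these values with the lower bounds of \cite{rk}, which were suggested there to be exact on numerical evidence.

\begin{table}[ht]
\centering
\caption{Consistency index, to four decimals}\label{table}
\begin{tabular}{|c|c|c|c|c|c|c|c|c|}
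\hline
$\tilde a_{bw}$&$\tilde2$&$\tilde3$&$\tilde4$&$\tilde5$&$\tilde6$&$\tilde7$&$\tilde8$&$\tilde9$\\\hline
Lower bound \cite{rk}&0.5&1&1.6277&2.2984&3&3.7251&4.4689&5.2280\\\hline
CI&\textbf{0.5616}&\textbf{1.0100}&1.6277&2.2984&3&3.7251&4.4689&5.2280\\\hline
\end{tabular}
\end{table}

\subsection{Degree of approximation on a prescribed grid}
We now take an arbitrary grid, as in \cite{rk}. The following lemma keeps the ratios away from zero.

\begin{lemma}\label{ratio}
Suppose that at some level all edge ratios are within $\eps$ of their labels. Then all edge ratios at that level are at least $\rho=(a_{bw}^l-\eps)_+/(a_{bw}^u+\eps)$.
\end{lemma}
\begin{proof}
We have $x_b^l/x_w^u\ge(a_{bw}^l-\eps)_+\ge\rho$. The quotients $x_b^u/x_w^u$ and $x_b^l/x_w^l$ are at least $x_b^l/x_w^u$, and $a_{bi}^u,a_{iw}^u\le a_{bw}^u$. Hence
\[
\frac{x_i^l}{x_w^u}=\frac{x_i^l}{x_b^u}\cdot\frac{x_b^u}{x_w^u}\ge\rho,\qquad\frac{x_b^l}{x_i^u}=\frac{x_b^l}{x_w^l}\cdot\frac{x_w^l}{x_i^u}\ge\rho.
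\]
The ratio of an upper edge is at least that of the corresponding lower edge.
\end{proof}

\begin{theorem}\label{quadratic}
For a standard FPCS and any grid $F$, let $y$ solve $S(F,\eps_F)$. Let $X_F$ be obtained by interpolating each $\log y_z$ linearly on the cells of $F$. Then
\begin{equation}\label{bracket}
\eps_F\le\eps^*\le\eta(X_F)\le\eps_F+\tfrac34\|F\|^2.
\end{equation}
In particular, $X_F$ has DoA at most $\frac34\|F\|^2$. For the system $\mathcal E_3$ there is a level $\alpha^*\in(\frac12,1)$ such that every grid satisfies
\[
\eps^*-\eps_F\ge\tfrac1{54}\operatorname{dist}(\alpha^*,F)^2.
\]
Hence the exponent $2$ in \eqref{bracket} cannot be increased, whatever interpolation is used.
\end{theorem}
\begin{proof}
The interpolation preserves monotonicity, so $X_F$ is a weight set. With \eqref{relax} this gives the first two inequalities.

Put $\eps=\eps_F\le\mathrm{CI}(\tilde M)$. All edge ratios of $y$ are at least $\frac16$. Indeed, for $M=2$ they are at least $1-\eps>0.4$. For $M\ge3$, the values in Theorem \ref{ci} satisfy $\mathrm{CI}(\tilde M)\le\frac57M-1$, so Lemma \ref{ratio} gives the bound $(M-1-\eps)/(M+1+\eps)\ge\frac16$.

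Fix an edge $e$ and a level $\alpha=(1-\xi)\alpha_k+\xi\alpha_{k+1}$. If $r_0,r_1$ are the ratios at the ends of the cell, the ratio at $\alpha$ is $r=r_0^{1-\xi}r_1^\xi$. Since $a_e$ is affine, $r\le(1-\xi)r_0+\xi r_1\le a_e(\alpha)+\eps$. For $j=0,1$ put $c_j=\max\{a_e(\alpha_{k+j})-\eps,\frac16\}$. Then $r_j\ge c_j$ and $|c_1-c_0|\le\|F\|$. By \eqref{CF},
\[
r\ge c_0^{1-\xi}c_1^\xi\ge(1-\xi)c_0+\xi c_1-\tfrac34\|F\|^2\ge a_e(\alpha)-\eps-\tfrac34\|F\|^2.
\]
This proves \eqref{bracket}.

For $\mathcal E_3$ we have $\eps^*=\theta$. In the notation of Case 3 above, $\partial_s\psi=E-4s(d^2-s^2)$ is positive at $s=0$ and negative at $s=\frac12$. So the concave function $\psi(\cdot,\theta)$ takes its maximum $0$ at some $s^*\in(0,\frac12)$. By \eqref{derivatives}, $\psi(s,\theta)\le-(s-s^*)^2$. Also $\psi(\frac14,1)>\frac12$ and \eqref{derivatives} give $\theta>1+\frac1{108}$.

Put $\alpha^*=1-s^*$ (numerically $0.7405$), $\delta=\operatorname{dist}(\alpha^*,F)<\frac12$ and $\eps=\theta-\delta^2/54>1$. Whenever $1-s\in F$, we get $\psi(s,\eps)\le\psi(s,\theta)+\delta^2\le0$. By Case 3 and Proposition \ref{extremal} with $G=F$, it follows that $\eps_F\le\eps$. If $\alpha^*$ is the midpoint of a longest cell, this gives $\eps^*-\eps_F\ge\|F\|^2/216$.
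\end{proof}

The next theorem concerns exactly the weights computed in \cite{rk}. Recall that $\eps^t$ is the infimum of $\eta$ over triangular weight sets.

\begin{theorem}\label{triangular}
For a standard FPCS and any grid $F$, let $X$ be a triangular weight set whose largest deviation on $F$ is as small as possible. Then
\[
0\le\eta(X)-\eps^t\le\min\{\|F\|,\,3\|F\|^2\}.
\]
\end{theorem}
\begin{proof}
Let $\eps$ be the largest deviation of $X$ on $F$. The crisp weights $x_b=M$, $x_i=\sqrt M$ $(i\in I)$, $x_w=1$ show that $\eps\le\eps^t\le M+1-\sqrt M$. Write $\eta=\eta(X)=\eps+\delta$. It suffices to bound $\delta$, and we may assume that $\delta>0$.

Use the variable $\tau=\alpha$ on lower edges and $\tau=1-\alpha$ on upper edges. The ratio of an edge $e$ is then $Q=U/V$, where $U$ is affine and increasing and $V$ is affine and decreasing. So $Q$ is increasing and convex, while $a_e$ has slope $0$ or $1$. By convexity $Q-a_e\le\eps$ everywhere. If $a_e$ or $V$ is constant, then $Q-a_e$ is monotone, so also $Q-a_e\ge-\eps$ everywhere. Hence there is an edge, with $a_e'=1$ and $V'<0$, for which $Q-a_e$ takes its minimum $-\eta$ at a point $\tau_0$ inside a cell.

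At that point $Q'(\tau_0)=1$. Put $\sigma=V(\tau_0)/|V'|$. Since $Q$ is a quotient of affine functions,
\[
(Q-a_e)(\tau_0+v)=-\eta+\frac{v^2}{\sigma-v},
\]
and $v<\sigma$ throughout the domain because $V>0$. At the two ends of the cell we therefore have $v^2+\delta v-\delta\sigma\ge0$, once with $v<0$ and once with $v>0$. The cell is thus at least as long as the distance between the roots of this quadratic. That is,
\begin{equation}\label{roots}
\delta(\delta+4\sigma)\le\|F\|^2.
\end{equation}
In particular $\delta\le\|F\|$. It remains to prove that $\delta+4\sigma\ge\frac13$.

At $\tau_0$ we have $1/Q=Q'/Q=U'/U+1/\sigma$, so $Q(\tau_0)\le\sigma$. We now apply Lemma \ref{ratio} with tolerance $\eta$. For a lower edge, apply it at the level $\tau_0$ and use $1-\tau_0<\sigma$. For an upper edge, apply it at the level $1$ and use $Q(\tau_0)\ge Q(0)$. In both cases
\[
\sigma\ge Q(\tau_0)\ge\frac{M-\sigma-\eta}{M+\sigma+\eta}.
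\]
As $\eta\le M+1-\sqrt M+\delta$, this implies
\[
\sqrt M-1\le\sigma\,(2M+2-\sqrt M+\sigma+\delta)+\delta.
\]
Suppose that $\delta+4\sigma<\frac13$, and put $L=2M+\frac73-\sqrt M>4$. The right side is at most $L\sigma+\delta\le\frac L4(4\sigma+\delta)<\frac L{12}$. So $13\sqrt M<2M+\frac{43}3$. This is false for $M=2$ and $M=9$, and by concavity for every $M$ between them. Now \eqref{roots} gives $\delta\le3\|F\|^2$.
\end{proof}

\subsection{Numerical examples}
For the examples of \cite{rk}, the following form of Lemma \ref{middle} gives optimal weights by hand.

\begin{lemma}\label{hand}
Suppose that all comparison values of a standard FPCS lie in $\{\tilde2,\dots,\tilde8\}$, and put $D=M+\eps$. Let $W(t)$ and $B(t)=(D+t)W(-t)$ be positive, continuous and increasing on $[-1,1]$. If for every type $(p,q)$ that occurs and every $t$,
\begin{equation}\label{corridor}
(p+t-\eps)_+(q-t-\eps)_+\le B(t)/W(t)\le(p+t+\eps)(q-t+\eps),
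\end{equation}
then $B$, $W$ and the weights of Lemma \ref{middle} have error at most $\eps$.
\end{lemma}
\begin{proof}
We have $B(t)/W(-t)=a(t)+\eps$. The two terms of $\lambda$ are $W(-t)\frac{D+t}{p+\eps+t}$ and $B(-t)\frac{(q-\eps-t)_+}{D-t}$. Both are decreasing, since $p,q\le M$. By \eqref{corridor}, $\lambda\le\mu$ pointwise. Hence $\lambda(r)\le\lambda(s)\le\mu(s)$ for $s\le r$.
\end{proof}

In both examples we take $W=1$ and $B=D+t$. The matching lower bounds come from \cite[Case 5]{rk}: since $x_b^u/x_w^l\ge(x_b^u/x_i^l)(x_i^l/x_w^u)$, an error of at most $\eps$ forces
\begin{equation}\label{lower}
(a_{bi}^u-\eps)_+(a_{iw}^l-\eps)_+\le a_{bw}^u+\eps.
\end{equation}

\noindent\textbf{Example 1.} Here $M=8$ and the types are $(2,3)$, $(4,5)$, $(2,4)$. For the type $(4,5)$ at $\alpha=1$, \eqref{lower} gives $\eps\ge5-\sqrt{13}$. At this value the largest left side in \eqref{corridor} is $D+t-t^2$, and all right sides exceed $12>D+1$. So $\eps^*=5-\sqrt{13}$.

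\medskip\noindent\textbf{Example 2.} Here $M=6$ and the types are $(3,2)$, $(3,6)$, $(2,3)$. For the type $(3,6)$ at $\alpha=0$, \eqref{lower} gives $\eps\ge5-2\sqrt3$. At this value the largest left side in \eqref{corridor} is $D+t-(1-t)^2$, and again all right sides exceed $12>D+1$. So $\eps^*=5-2\sqrt3$.

\section{A real-world application}
In \cite[Section 5]{rk}, five categories of supply chain risk are compared. The system has $M=5$ and the types $(3,4)$, $(5,2)$, $(4,2)$. We show that $\eps^*$ is the unique root in $(1,1.1)$ of
\begin{equation}\label{quartic}
(4-\eps)^2(3-\eps)^2=(4+\eps)(6+\eps).
\end{equation}

Suppose that a weight set has error $\eps<3$. At $\alpha=0$, the type $(3,4)$ gives $x_b^u/x_w^u\ge(4-\eps)(3-\eps)$, and the type $(5,2)$ gives the same bound for $x_b^l/x_w^l$. The product of these two quotients is at most $(4+\eps)(6+\eps)$. So the root of \eqref{quartic} is a lower bound for $\eps^*$.

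Now let $\eps$ be this root. Put $D=5+\eps$ and $c=(4-\eps)(3-\eps)$, so that $D^2-c^2=1$. For $0\le s\le1$ define
\[
\kappa=1+D-c,\qquad k(s)=D+s-\kappa s^2,\qquad\Omega(s)=\frac{D+s}{k(s)}.
\]
The function $\Omega$ is increasing, with $\Omega(0)=1$. The function $k(s)/(D-s)$ is also increasing, since the numerator of its derivative is
\[
2D-2\kappa Ds+\kappa s^2\ge\kappa-2D(D-c)=(D-c)\Big(1-\frac1{D+c}\Big)>0.
\]
Hence $0\le\Omega'/\Omega\le2D/(D^2-s^2)$. Put
\[
W(t)=\exp\int_0^t\frac{D+\tau}{2D}\,\frac{\Omega'(|\tau|)}{\Omega(|\tau|)}\,d\tau,\qquad B(t)=(D+t)W(-t).
\]
Then $0\le W'/W\le1/(D-t)$, so $W$ and $B$ are increasing. Also $W(s)/W(-s)=\Omega(s)$. Thus $K=B/W$ satisfies $K(s)=k(s)$ and $K(-s)=(D^2-s^2)/k(s)\ge D-s$.

We check \eqref{corridor}. Its right sides exceed $12$, whereas $K\le B(1)/W(-1)=D+1$. On the left, the type $(4,2)$ is dominated by $(5,2)$. So we need
\[
K(t)\ge c+t-t^2\qquad\text{and}\qquad K(t)\ge c-(1+t)(2+t).
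\]
For $t=s\ge0$, both follow from $k(s)-(c+s-s^2)=(D-c)(1-s^2)\ge0$. For $t=-s$, the first follows from $K(-s)\ge D-s$. For the second, put $v=1-s$. Then $k(s)=c+(2\kappa-1)v-\kappa v^2$, and
\[
k(s)\big(c-v(1+v)\big)\le\big(c+(2\kappa-1)v\big)(c-v)\le c^2+2c(D-c)v\le c^2+v\le D^2-s^2.
\]
By Lemma \ref{hand}, the resulting weights are optimal.

Numerically $\eps^*\approx1.0140$, and by Theorem \ref{ci} the CR is approximately $0.4412$. The triangular weights computed in \cite{rk} on $129$ levels have the reported value $1.0370$. The difference is about three times the mesh $1/128$, so the effect described in Section 3 also occurs for these data.

\section{Conclusion and future plan}
We have obtained the following results for the $\alpha$-FBWM.
\begin{enumerate}
\item For triangular or trapezoidal judgments, the problem with infinitely many levels is equivalent to a finite one, and optimal weights are given by \eqref{formula}.
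\item On a prescribed grid the approximation is of second order, both for general weights and within the class of triangular weights.
\item Consistent systems are characterized, and CI is known exactly for the whole scale.
\end{enumerate}
Some questions remain.
\begin{enumerate}
\item Our bound on the size of the critical grid is crude, and we have not listed the universal grid $F^*$. How many levels are really needed? A small bound could lead to a closed formula for $\eps^*$, as in the crisp case.
\item We do not claim that the constants $\frac34$ and $3$ are best possible.
\item Optimal weights need not be unique. A natural rule for selecting one optimal weight set would be useful.
\end{enumerate}

\end{document}
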